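# The Price of Non-negative Weights in Multiple Importance Sampling

Claude

*Autonomous unpublished manuscript*

The variance-optimal weights of multiple importance sampling (MIS) can be negative. We ask whether non-negative weights can do as well if the sampling techniques are designed for them. We study multi-sample MIS on the $d$-dimensional unit cube. Techniques and sample counts are fixed in advance for a class of positive integrands, while the weights may depend on the integrand.

For Hölder integrands of order $s<5/2$, non-negative weights attain the worst-case variance rate of signed weights in every dimension. For each $s>5/2$, they lose a power of the sample count in all sufficiently high dimensions.

We then take any finite-dimensional space of smooth functions that contains the quadratics, and ask for zero variance on its members with values in $[\varepsilon,1]$. Signed weights need a number of techniques independent of $\varepsilon$. For $d\ge7$, the least number for non-negative weights is $\varepsilon^{-(d-3)/2+o(1)}$, whatever the space. For $2\le d\le6$ we prove upper and lower power bounds that do not match. As a consequence, we obtain the exact exponent for approximating the cone of non-negative forms of any fixed even degree, in at least eight variables, by linear programs.

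CCS Concepts: • **Mathematics of computing → Probability and statistics**; • **Computing methodologies → Rendering**.

Additional Key Words and Phrases: Monte Carlo integration, sampling technique design, non-negative rank

## 1 INTRODUCTION

An MIS estimator [Veach and Guibas 1995] is built from sampling techniques and weighting functions. The classical weights are non-negative. Kondapaneni et al. [2019] removed this restriction, derived the optimal weights, and obtained gains beyond the classical variance bounds. They also observed that the new weights change which techniques are worth using.

Their comparison holds the techniques fixed, so it admits two explanations. Negative weights might merely repair a poor choice of techniques. Alternatively, they might achieve something that no choice of techniques can replace. Deciding between the two requires bounds over all possible techniques.

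Our first result locates the boundary. For positive integrands with $s$ derivatives and a budget of $M$ samples, the best worst-case variance with signed weights has order $M^{-1-2s/d}$. Integrand-independent weights, such as the balance heuristic, reach this exponent exactly when $s\le1$. Non-negative weights reach it in all dimensions exactly when $s\le5/2$.

Our second result prices the restriction to non-negative weights. Take a finite-dimensional space of smooth integrands containing the quadratics, with values restricted to $[\varepsilon,1]$. For $d\ge7$, zero variance takes $\varepsilon^{-(d-3)/2+o(1)}$ techniques. For polynomial integrands, a grid of local techniques uses about $\varepsilon^{-d/2}$, so optimal design saves exactly three dimensions.

The lower bounds come from a one-sided smoothing inequality for the Radon transform. The matching construction spreads each technique along a paraboloid, where it serves many locations at once.

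## 2 PREVIOUS WORK

*MIS weights and techniques.* Kondapaneni et al. [2019] showed that optimal signed weights amount to the control variate estimator of Owen and Zhou [2000]. Grittmann et al. [2019] improve non-negative weights using variance estimates. Karlík et al. [2019] redesign one technique to suit the balance heuristic. These works do not bound what an arbitrary design can achieve.

*Convergence rates and positivity.* The rate $M^{-1-2s/d}$ and the arguments behind it are classical [Bakhvalov 1959]. Positive linear approximation operators have limited order [Korovkin 1960], but our coefficients may depend nonlinearly on the integrand. Positive cubature [Neumayer et al. 2026] is a different model, in which a weight may depend on all the nodes.

*Polyhedral approximation.* Yannakakis [1991] related linear programs to non-negative factorizations. Ben-Tal and Nemirovski [2001] approximate the $2\times2$ semidefinite cone with $O(\log(1/\varepsilon))$ inequalities. The lower bounds of Braun et al. [2012] and Fawzi [2018] concern growing dimension. Here the dimension is fixed and $\varepsilon\to0$.

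*Proof techniques.* Truncating the terms of a factorization is standard in the lower bounds just cited. Comparing incidence counts by Fourier analysis is the idea of the high–low method [Guth et al. 2019; Cohen et al. 2025]. Merging distant blocks of a factorization and absorbing the cross terms follows Shitov [2014] and Kwan et al. [2022]. Our reduction of smooth functions to squares is that of Fefferman and Phong [1978].

## 3 MULTIPLE IMPORTANCE SAMPLING

*Designs and weights.* Let $D=[0,1]^d$ and $f>0$. A *design* consists of probability densities $p_1,\dots,p_N$ on $D$ and sample counts $n_i\ge1$. With independent samples $X_{ij}\sim p_i$, the estimator of $\int_D f$ is

$$\langle F\rangle=\sum_{i=1}^N\sum_{j=1}^{n_i}\frac{w_i(X_{ij})f(X_{ij})}{n_ip_i(X_{ij})}.\tag{1}$$

The weights must satisfy $\sum_iw_i=1$, with $w_i=0$ where $p_i=0$, almost everywhere. Writing $\alpha_i=\int w_if$ and $0/0=0$, the variance is

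$$V=\sum_i\int_D\frac{(w_if-\alpha_ip_i)^2}{n_ip_i}.\tag{2}$$

**Lemma 3.1.**

(a) *For a design with at most $M$ samples, the set $\Omega=\{\sum_in_ip_i\le2M\}$ has volume at least $1/2$, and*

$$V\ge\frac1{2M}\Big\|f-\sum_i\alpha_ip_i\Big\|_{L^2(\Omega)}^2 .$$

*Non-negative weights give $\alpha_i\ge0$.*

(b) *If $p_1$ is uniform and $f=\sum_i\beta_ip_i+r$, some weights give $V\le\|r\|_2^2/n_1$. They are non-negative if all $\beta_i\ge0$ and $r\ge0$.*

*Proof.* Part (a) follows from Markov's inequality and from Cauchy–Schwarz applied to the sum in (2). For (b), put $w_1f=\beta_1p_1+r$ and $w_if=\beta_ip_i$ for $i>1$. ∎

*Zero variance.* The *cone* of a set of functions consists of their non-negative linear combinations. By (2), zero variance is possible exactly when $f$ is in the span of the $p_i$, up to null sets. With non-negative weights, it is possible exactly when $f$ is in their cone.

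*Notation.* A *dictionary* is a finite set of bounded, measurable, non-negative functions. It becomes a set of techniques after normalizing its members and dropping those of integral zero. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the dimension, the integrand class and a fixed tolerance $\eta>0$.

## 4 REVISITING NEGATIVE WEIGHTS

### 4.1 Where they can be avoided

Let $u\in[-1,1]^d$ be local coordinates on a cube. Call a polynomial $c_0+\sum_{\gamma\ne0}c_\gamma u^\gamma$ *flat* on that cube if $\sum_{\gamma\neq0}|c_\gamma|\le c_0$. It equals

$$\Big(c_0-\sum_{\gamma\ne0}|c_\gamma|\Big)+\sum_{\gamma\ne0}|c_\gamma|\,\big(1+\operatorname{sgn}(c_\gamma)u^\gamma\big).\tag{3}$$

Flat polynomials of a given degree therefore lie in the cone of the *local dictionary* $\{1,\,1\pm u^\gamma\}$. A polynomial bounded away from zero is flat on all sufficiently small cubes.

### 4.2 Where they cannot

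The difficulty arises in valleys where the integrand nearly vanishes. Write $n=d-1$ and $z=(x,y)\in[0,1]^n\times[0,1]$, and consider the integrands $t_\ell^2+\delta^2$, where

$$t_\ell(z)=y-m\cdot x-c,\qquad \ell=(m,c)\in\Lambda=[0,1]^n\times[-d,1].\tag{4}$$

With signed weights, $(d+1)(d+2)/2$ techniques spanning the quadratics integrate all of these exactly. With non-negative weights, the techniques must reproduce a valley in every position and orientation without cancellation. This family gives our lower bounds.

## 5 OPTIMAL DESIGNS FOR NON-NEGATIVE WEIGHTS

**Problem 1.** *Given a class of integrands, choose one design that minimizes the worst-case variance, when the weights may be chosen separately for each integrand.*

**Definition 5.1.** Write $s=k+\sigma$ with an integer $k\ge0$ and $0<\sigma\le1$. Consider the positive functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,k$ are bounded by 1, and whose derivatives of order $k$ are $\sigma$-Hölder with constant 1. Let $\mathcal H^s$ be the set of their restrictions to $D$. Put

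$$V_\pm(M)=\inf_{\text{design}}\ \sup_{f\in\mathcal H^s}\ \inf_{w}V,$$

over designs with at most $M$ samples. Define $V_+(M)$ in the same way with $w_i\ge0$. Define $V_{\rm fix}(M)$ by choosing the weights, of either sign, together with the design. Finally, put

$$\kappa_-=\max\Big\{\frac{d-1}2,\ d-3\Big\},\qquad \kappa_+=\max\Big\{\frac{d+1}2,\ d-3\Big\}.$$

**Theorem 5.2.** *For $d\ge1$, $s>0$ and $M\ge2$,*

$$V_\pm(M)\asymp M^{-1-2s/d},\qquad V_{\rm fix}(M)\asymp M^{-1-2\min\{s,1\}/d},\tag{5}$$

$$V_+(M)\lesssim M^{-1-2\min\{s,5/2\}/d},\tag{6}$$

*with an additional factor $\log M$ in (6) when $s=5/2$. For $d\ge2$ and every $s$,*

$$V_+(M)\gtrsim M^{-1-5/\kappa_-}.\tag{7}$$

Thus $V_+\asymp V_\pm$ for $s<5/2$. For $s>5/2$, the ratio $V_+/V_\pm$ grows at least as a power of $M$ whenever $d>6s/(2s-5)$. In two dimensions it does so whenever $s>10$. The proof is in Appendices A and B.

**Theorem 5.3.** *Let $d\ge2$, and let $\mathcal F$ be a finite-dimensional space of $C^\infty$ functions on $D$ containing all polynomials of degree at most two. For $0<\varepsilon\le1/2$, put $\mathcal F_\varepsilon=\{f\in\mathcal F:\varepsilon\le f\le1\}$.*

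*With signed weights, the least number of techniques giving zero variance on all of $\mathcal F_\varepsilon$ is $\dim\mathcal F$. With non-negative weights, the least number $N_+(\varepsilon)$ satisfies, for every $\eta>0$,*

$$\varepsilon^{-\kappa_-/2}\lesssim N_+(\varepsilon)\lesssim\varepsilon^{-\kappa_+/2-\eta}.\tag{8}$$

*In particular, $N_+(\varepsilon)=\varepsilon^{-(d-3)/2+o(1)}$ for $d\ge7$.*

The proof is in Appendices A, C and D. Its construction covers a valley with thin planks, each containing a rescaled copy of the problem. Planks tangent to a common paraboloid share their techniques. Sharing adds unwanted mass away from the valley floor. If the sharing extends over at most six coordinates, that mass fits under the integrand. This is the source of both the exponent $d-3$ and the condition $d\ge7$.

## 6 NON-NEGATIVE WEIGHTS AS LINEAR PROGRAMS

A polyhedral cone has *size* at most $N$ if it is a linear image of $\{\zeta:A\zeta\ge0\}$, where $A$ has $N$ rows.

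**Corollary 6.1.** *Fix $d\ge2$ and $k\ge1$. Consider polyhedral cones that consist of non-negative forms of degree $2k$ in $d+1$ variables, and that contain every such form with values in $[\varepsilon,1]$ on the unit sphere. Their least size obeys the bounds (8).*

*In particular, for the semidefinite cone of fixed order $m\ge8$, the least size is $\varepsilon^{-(m-4)/2+o(1)}$.*

*Proof.* We use the correspondence of Yannakakis [1991]. On each facet of $[-1,1]^{d+1}$, the required forms are polynomials with values in $[\varepsilon,(d+1)^k]$. Appendix D supplies a dictionary whose cone contains them pointwise. Assign shared boundary points to one facet each and unite these dictionaries. The forms in the resulting cone are non-negative. They make up a polyhedral cone whose only inequalities are the signs of the coefficients.

Conversely, take a cone of size $N$. Evaluation at a point $v$ is non-negative on it. By Farkas' lemma, this functional equals $b(v)\cdot A\zeta$ for some $b(v)\ge0$, and the least-norm choice of $b(v)$ is measurable. The cone of the $N$ functions $b_i$ therefore contains

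$$\big(4d^2\varepsilon|v|^2+(u\cdot v)^2\big)|v|^{2k-2},\qquad u=(-m,1,-c),\quad (m,c)\in\Lambda.$$

Set $v=(z,1)$, divide by $|v|^{2k-2}$, and add the non-negative generator $d+1-|v|^2$. The new cone contains $t_\ell^2+4d^2(d+1)\varepsilon$ for all $\ell$. Proposition A.2 gives the lower bound. ∎

## 7 LIMITATIONS AND FUTURE WORK

*Remaining exponents.* The bounds (8) do not match for $2\le d\le6$, which includes direct illumination. For $s>5/2$, we have not determined the exact exponent of $V_+$ in a fixed dimension.

*The model.* The results are worst-case statements about estimator (1). They do not cover correlated samples or techniques rebuilt for each integrand. The upper bounds for $V_\pm$, $V_+$ and $N_+$ use weights that depend on the integrand, and ignore the cost of finding them. The constants in Appendices C and D are far too large for practical use.

## 8 CONCLUSION

In terms of the worst-case convergence exponent, technique design can replace negative weights in every dimension up to two and a half derivatives, and no further. For finite-dimensional smooth families containing the quadratics, in dimension at least seven, zero variance without negative weights costs $\varepsilon^{-(d-3)/2+o(1)}$ techniques.

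## A A ONE-SIDED SMOOTHING INEQUALITY

Let $n=d-1\ge1$. For a function $a$ on $[0,1]^n\times\mathbb R$, define

$$Ta(x,y)=\int_{[0,1]^n}a(m,y-m\cdot x)\,dm,\qquad S_\tau a(x,y)=a(x,y-\tau).$$

**Lemma A.1.** *If $a\ge0$ is in $L^2$ and $\tau>0$, then*

$$\|(S_\tau Ta-n\,Ta)_+\|_2\le(4\pi\tau)^{n/2}\|a\|_2 .$$

*Proof.* Write $S=S_\tau$. Factor $T=T_n\cdots T_1$, where $T_j$ performs the integration in the $j$-th coordinate only. Each $T_j$ is bounded on $L^2$, preserves order, and commutes with $S$.

Take the Fourier transform in $y$. At frequency $\xi$, the operator $T_j$ has kernel $e^{-2\pi i\xi m_jx_j}$, so its norm is at most $|\xi|^{-1/2}$ by Plancherel's theorem. Since $|1-e^{2\pi i\xi\tau}|^2\le4\pi|\xi|\tau$,

$$\|T_j(I-S^{-1})\|\le(4\pi\tau)^{1/2}.$$

Put $u_0=a$, $u_j=T_ju_{j-1}$ and $e_j=(Su_j-ju_j)_+$. Because $u_j\ge0$, we have $S^{-1}e_j\le u_j$. Hence

$$Su_j\le ju_j+e_j\le(j+1)u_j+(I-S^{-1})e_j .$$

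Applying $T_{j+1}$ gives $e_{j+1}\le|T_{j+1}(I-S^{-1})e_j|$. The claim follows by induction from $\|e_0\|_2=\|a\|_2$. ∎

**Proposition A.2.** *For $d\ge2$ there is $c_*>0$ with the following property. Let $\Omega\subset D$ have volume at least $1/2$, let $b_1,\dots,b_N\ge0$ be measurable, and let $0\le\delta\le c_*N^{-1/\kappa_-}$. Then for some $\ell\in\Lambda$, every $g$ in the cone of the $b_i$ satisfies*

$$\|g-t_\ell^2-\delta^2\|_{L^2(\Omega)}^2\ge c_*N^{-5/\kappa_-}.$$

*Proof.* Put $\nu=1/(4d)$ and $\tau=c_1N^{-1/\kappa_-}$. We will choose $c_1\le1/2$ small, and then $c_*$ much smaller.

Suppose the claim fails. Divide $\Lambda$ into finitely many small pieces and use one approximant on each. This gives a kernel $G(\ell,z)=\sum_ia_i(\ell)b_i(z)$, with measurable $a_i\ge0$, such that

$$\int_{\Lambda\times\Omega}(G-t^2-\delta^2)^2\le2|\Lambda|c_*N^{-5/\kappa_-}.$$

Here $t=t_\ell(z)$. Extend $a_i$ and $b_i$ by zero outside $\Lambda$ and $\Omega$. Then $\sum_i\|a_i\|_1\|b_i\|_1=\int G\lesssim1$.

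*Two levels.* For a kernel $K$ and $0\le\sigma\le1$, define its integral over the level set $t=\sigma$ by

$$[K](\sigma)=\int_\Omega\int_{[0,1]^n}K\big((m,\,y-m\cdot x-\sigma),z\big)\,dm\,dz .$$

The first argument of $K$ stays in $\Lambda$. For a product we have $[ab](\sigma)=\int b\,S_\sigma Ta$.

The strip $0\le t\le2\tau$ has measure at most $2\tau$. For small $c_*$, Cauchy–Schwarz therefore gives

$$\int_0^{2\tau}\big[|G-t^2|\big](\sigma)\,d\sigma\le\nu^3\tau^3 .$$

So there are $\sigma_0\in[0,\nu\tau]$ and $\sigma_1\in[\tau,2\tau]$ at which the integrand is at most $\nu^2\tau^2$.

*Truncation.* Let $a_{ij}=a_i\mathbf 1\{2^j\le a_i<2^{j+1}\}$ for $j\in\mathbb Z$, and define $b_{ik}$ likewise. Choose $J$ with $8\tau^2\le2^J<16\tau^2$, and put

$$G'=\sum_i\sum_{j+k\le J}a_{ij}b_{ik}.$$

Then $0\le G'\le G$, and $G'=G$ wherever $G\le8\tau^2$. It follows that $G'\ge t^2-|G-t^2|$ on the strip. Consequently

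$$[G'](\sigma_1)\ge(\tfrac12-\nu^2)\tau^2,\qquad [G'](\sigma_0)\le2\nu^2\tau^2 .$$

Apply Lemma A.1, with shift $\sigma_1-\sigma_0\le2\tau$, to each product in $G'$:

$$\frac{\tau^2}4\le[G'](\sigma_1)-n[G'](\sigma_0)\lesssim\tau^{n/2}\sum_i\sum_{j+k\le J}\|a_{ij}\|_2\|b_{ik}\|_2 .\tag{9}$$

*Summation.* We have $\|a_{ij}\|_2^2\le2^{j+1}\|a_{ij}\|_1$ and $\|a_{ij}\|_2^2\le4^{j+1}|\{a_{ij}>0\}|$, and likewise for $b_{ik}$. Cauchy–Schwarz yields

$$\sum_{j+k=l}\|a_{ij}\|_2\|b_{ik}\|_2\lesssim\min\Big\{2^{l/2}\big(\|a_i\|_1\|b_i\|_1\big)^{1/2},\ 2^l\Big\}.$$

Summing over $l\le J$ and over $i$ bounds the sum in (9) by $O(\min\{\tau\sqrt N,\tau^2N\})$. Thus $N\tau^{n-2}\gtrsim1$ and $N\tau^{n/2}\gtrsim1$. One of these two quantities equals $c_1^{\kappa_-}$, a contradiction for small $c_1$. ∎

## B PROOF OF THEOREM 5.2: VARIANCE RATES

For the upper bounds we may assume $M$ is large. Use a grid of cells of side $h\asymp M^{-1/d}$. For $V_\pm$ and $V_+$, take one sample from each member of each cell's local dictionary, and at least $M/2$ uniform samples.

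*Signed weights.* Piecewise Taylor approximation leaves a residual $O(h^s)$, so Lemma 3.1(b) gives the upper bound.

For the lower bound, fix a design and its set $\Omega$, and choose $h\asymp M^{-1/d}$ with $(M+1)h^d\le1/8$. In each cell $Q$, place a rescaled smooth bump $0\le\phi_Q\le1$ that equals 1 on three quarters of $Q$. For small $c$, all functions $\frac12+ch^s\sum_Q\pm\phi_Q$ lie in $\mathcal H^s$.

The bumps are orthogonal in $L^2(\Omega)$. Their squared norms are at most $h^d$ and sum to at least $1/4$. With random signs, the mean squared distance to the span of $1,p_1,\dots,p_N$ is therefore at least

$$c^2h^{2s}\big(\tfrac14-(M+1)h^d\big)\gtrsim h^{2s}.$$

Now apply Lemma 3.1(a).

*Fixed weights.* One uniform technique per cell gives the upper bound. Since $V_{\rm fix}\ge V_\pm$, it remains to prove the lower bound $M^{-1-2/d}$.

Let $V$ be the worst-case variance. With moments taken under $p_i$, put

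$$\phi_i=w_i/p_i,\qquad \bar z_i=\mathrm Ez,\qquad v_i=\operatorname{Var}\phi_i+\sum_j\operatorname{Var}(\phi_iz_j).$$

Testing on small multiples of $1$ and $1+z_j$ gives $\sum_iv_i/n_i\lesssim V$. Each coordinate of $\phi_i(z-\bar z_i)$ has variance $O(v_i)$ and mean $\operatorname{Cov}(\phi_i,z_j)=O(\sqrt{v_i})$. Since there are at most $M$ points $\bar z_i$ and $\sum_i|w_i|\ge1$,

$$M^{-1/d}\lesssim\int_D\min_i|z-\bar z_i|\le\sum_i\int_D|w_i|\,|z-\bar z_i|\lesssim\sum_i\sqrt{v_i}\lesssim\sqrt{MV}.$$

*Non-negative weights: lower bound.* Let $0\le\chi\le1$ be a smooth cutoff equal to 1 on $D$. The extension $\chi(t_\ell^2+\delta^2)+1-\chi$ shows that a fixed multiple of $t_\ell^2+\delta^2$ lies in $\mathcal H^s$ for all $\ell\in\Lambda$ and $0<\delta\le1$. Lemma 3.1(a) and Proposition A.2 give (7).

*Non-negative weights: upper bound.* We may assume $s\le3$. Let $\mu_Q$ be the norm of the Hessian of $f$ at the center of $Q$ if $s>2$, and zero otherwise. Put $\lambda_Q=\mu_Qh^2+h^s$. Call $Q$ *good* if $\min_Qf\ge K\lambda_Q$, for a large constant $K$.

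On a good cell, let $P$ be the Taylor polynomial, so that $|f-P|\le Ch^s$. In local coordinates, the quadratic coefficients of $P-Ch^s$ are $O(\lambda_Q)$, and its affine part has minimum at least $(K-O(1))\lambda_Q$. So $P-Ch^s$ is flat, and it leaves a residual $0\le r\le2Ch^s$.

On a bad cell we take $r=f$. On the tripled cell, $f$ is within $O(\lambda_Q)$ of an affine function. That function is at least $-O(\lambda_Q)$ throughout the tripled cell and at most $O(\lambda_Q)$ at some point of $Q$. Its gradient is therefore $O(\lambda_Q/h)$, and so $f\lesssim\lambda_Q$ on $Q$.

This proves (6) for $s\le2$. For $s=2+\sigma$, it also handles all cells with $\mu_Q\lesssim h^\sigma$.

Group the other bad cells by $\mu\le\mu_Q<2\mu$, with $\mu$ dyadic. Cover $D$ by blocks of side $w=c\mu^{1/\sigma}\ge h$. If a block contains the center of such a cell, Hölder continuity gives a direction $e$ with $|\partial_e^2f|\ge\mu/2$ on the tripled block. On each line in that direction, the set where $0\le f\lesssim\mu h^2$ then has length $O(h)$ within the tripled block. The cells of this group thus have total volume $O(h/w)$. Hence

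$$\|r\|_2^2\lesssim h^{2s}+h^5\sum_{h^\sigma\lesssim\mu\lesssim1}\mu^{2-1/\sigma}.$$

This is $O(h^{2s})$ for $\sigma<1/2$, $O(h^5\log(1/h))$ for $\sigma=1/2$, and $O(h^5)$ for $\sigma>1/2$. Lemma 3.1(b) completes the proof. ∎

## C SHARING TECHNIQUES ALONG PARABOLOIDS

Let $d\ge1$, $n=d-1$ and $B=2d$. Fix a degree $k\ge2$. Let $\mathcal G$ consist of the polynomials $g(x)$ of degree at most $k$ with

$$|g(0)|\le B,\qquad|\nabla g(0)|_\infty\le1,\qquad\max_i\sum_j|\partial_i\partial_jg|\le1\ \text{ on }[0,1]^n .$$

Put $t(g,z)=y-g(x)$. On $D$ we have $|t+g(0)|\le1+3n/2\le B-1$.

**Proposition C.1.** *Let $R(\delta)$ be the least size of a dictionary whose cone contains $t(g,\cdot)^2+\delta^2$, pointwise on $D$, for all $g\in\mathcal G$. For every $\eta>0$ and $0<\delta\le1$, we have $R(\delta)\lesssim\delta^{-\kappa_+-\eta}$.*

*Proof.* Let $q$ be a large integer. Constants written $C(q)$ may depend on $q$, but all others do not. By (3), applied on a fine grid, $R(\delta)\le C(q)$ for $q^{-2}\le\delta\le1$. Assume from now on that $\delta<q^{-2}$.

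*Planks.* Partition $[0,1]^n$ into cells of side $1/q$, indexed by $\xi\in\{0,\dots,q-1\}^n$. Put $\hat g(X)=q^2g(X/q)$. For $e=(\xi,\mu,j)$ with $\mu\in\mathbb Z^n$ and $j\in\mathbb Z$, define $z_e=(x_e,y_e)$ and $g_e$ by

$$x_e=qx-\xi,\qquad y_e=q^2y-\mu\cdot x_e-j,\qquad g_e(u)=\hat g(\xi+u)-\mu\cdot u-j .$$

Then $t(g_e,z_e)=q^2t(g,z)$. Let

$$P_e=\{z\in D:\ x\text{ is in cell }\xi,\ 0\le y_e<1\},$$

$$\Gamma_e=\{g\in\mathcal G:\ \nabla g_e(0)\in[0,1)^n,\ |g_e(0)|\le B\}.$$

Call $e$ a *plank* if both sets are nonempty. Planks have $|\mu|\lesssim q$ and $|j|\lesssim q^2$. If $z\in P_e$, then $z_e\in D$. If $g\in\Gamma_e$, then $g_e\in\mathcal G$.

Given $(g,z)$, the conditions other than $|g_e(0)|\le B$ determine $\xi$, then $\mu$, then $j$. So at most one plank has $(g,z)\in\Gamma_e\times P_e$. Call the pair *covered* if there is one. Then

$$q^2|t|\le2B\ \text{ for covered pairs},\qquad q^2|t|\ge1\ \text{ otherwise}.\tag{10}$$

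*Colors.* Attach to $e$ the paraboloid

$$j+\mu\cdot(X-\xi)+|X-\xi|^2=|X|^2+v_e\cdot X+J_e .$$

Here $v_e=\mu-2\xi$, and $J_e=O(q^2)$ is an integer. Let $r=\min\{n,6\}$ and $L=\lceil\log q\rceil$. For each $v\in\mathbb Z^n$, choose $\omega_v$ uniformly and independently in $[0,1]^n$. The *color* of $e$ records:

- the first $r$ coordinates of $\xi$ modulo $L$;
- the remaining coordinates of $\xi$;
- the vector $v_e$;
- the integer $\lfloor J_e+\omega_{v_e}\cdot\xi\rfloor$.

A color and a cell determine at most one plank. The number of colors is at most some $Z\ge2$ with

$$Z\lesssim L^rq^{n-r}q^nq^2\le L^6q^{2\kappa_+}.\tag{11}$$

*Collisions.* A *collision* for $(g,z)$ is a pair of distinct planks $e=(\xi,\mu,j)$ and $e'=(\xi',\mu',j')$ of one color, with $z\in P_e$ and $g\in\Gamma_{e'}$. We claim that some coloring has the following property for all $(g,z)$:

$$\text{if a collision exists, then }q^2t\gtrsim L^2,\text{ and there are }O(q^4t^2/L^3)\text{ collisions.}\tag{12}$$

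Fix $(g,z)$, and hence $\xi$. A collision has an offset $\Delta=\xi-\xi'$, which is a nonzero element of $L\mathbb Z^r\times\{0\}^{n-r}$. The offset determines $\mu'=\lfloor\nabla\hat g(\xi')\rfloor$, then $v=\mu'-2\xi'$, then $\mu=\mu'+2\Delta$, and then $j$. It leaves at most $2B+1$ candidates for $j'$, of which at most one has the right color.

Equality of colors requires

$$|J_e-J_{e'}+\omega_v\cdot\Delta|<1.\tag{13}$$

So each offset produces a collision with probability $O(1/|\Delta|)$. Distinct offsets have distinct $v$, because $\nabla\hat g$ is 1-Lipschitz and $L>\sqrt n$. These events are therefore independent.

We next count the offsets for which (13) is possible. The plank conditions give

$$j=q^2t+\hat g(\xi)+O(|\Delta|),\qquad j'+\mu'\cdot\Delta=\hat g(\xi')+\nabla\hat g(\xi')\cdot\Delta+O(|\Delta|).$$

The first uses $\mu=\nabla\hat g(\xi)+O(|\Delta|)$. Evaluating both paraboloids at $\xi$ shows that $J_e-J_{e'}=j-j'-\mu'\cdot\Delta-|\Delta|^2$. Thus (13) implies

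$$|q^2t-\Psi(\Delta)|\lesssim|\Delta|,\tag{14}$$

where

$$\Psi(\Delta)=|\Delta|^2-\hat g(\xi)+\hat g(\xi-\Delta)+\nabla\hat g(\xi-\Delta)\cdot\Delta .$$

The Hessian bound gives $\frac12|\Delta|^2\le\Psi(\Delta)\le\frac32|\Delta|^2$. For large $q$, (14) therefore forces $t>0$ and $|\Delta|\asymp\rho$, where $\rho=q\sqrt t\gtrsim L$.

Moreover, $\nabla\Psi=2\Delta-\nabla^2\hat g(\xi-\Delta)\Delta$. Fix the index $i$ of a largest coordinate of $\Delta$, its sign, and the other coordinates. Between any two solutions of (14) on this half-line, $\partial_i\Psi$ has constant sign and magnitude at least $|\Delta_i|\gtrsim\rho$. So the half-line carries $O(1)$ solutions.

In total there are $O((\rho/L)^{r-1})=O((\rho/L)^5)$ possible offsets. The number $Y$ of collisions thus satisfies $\mathrm EY\lesssim\rho^4/L^5$.

Independence gives $\mathrm E\exp(Y)\le\exp(2\mathrm EY)$, and hence $\Pr(Y\ge2\mathrm EY+\lambda)\le\exp(-\lambda)$. The random variable $Y$ depends on $(g,z)$ only through the sets $\{e:g\in\Gamma_e\}$ and $\{e:z\in P_e\}$. These are determined by $q^{O(1)}$ linear inequalities in spaces of fixed dimension, so they take $q^{O(1)}$ values.

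By a union bound, some coloring has $Y\le2\mathrm EY+O(\log q)$ for all $(g,z)$. Since $\rho\gtrsim L$ whenever a collision exists, (12) follows. Fix this coloring.

*The recursion.* Take a dictionary $(b_i)$ of size $R(q^2\delta)$. For each color $\mathcal C$, form the functions $\sum_{e\in\mathcal C}\mathbf 1_{P_e}(z)\,b_i(z_e)$. There are at most $ZR(q^2\delta)$ of them. For each $g$, their cone contains

$$K_g(z)=q^{-4}\sum_{\mathcal C}\sum_{e,e'\in\mathcal C}\mathbf 1_{\Gamma_{e'}}(g)\,\mathbf 1_{P_e}(z)\,\big(t(g_{e'},z_e)^2+q^4\delta^2\big).$$

Put $W_g=t^2+\delta^2-K_g$. A covered pair has one diagonal term, equal to $t^2+\delta^2$, and has no collisions by (10) and (12). There $W_g=0$.

An uncovered pair has only collision terms, each of size $O(q^{-4})$. By (12), they sum to $O(t^2/L^3)$. There, for large $q$,

$$W_g\ge t^2/2\ge q^{-4}/2 .$$

Consider the finite partition of $D$ generated by the sets $P_e$. On each part, $W_g$ is either zero or a polynomial of degree at most $2k$ that is at least $q^{-4}/2$ and has coefficients bounded by $C(q)$. Intersect the parts with a sufficiently fine grid, independent of $g$ and $\delta$, and apply (3). This puts every $W_g$ in the cone of one dictionary of size $C(q)$.

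We have proved $R(\delta)\le ZR(q^2\delta)+C(q)$. Iterating gives $R(\delta)\le C(q)\,\delta^{-\log Z/\log q^2}$. By (11), $\log Z/\log q^2\le\kappa_++\eta$ once $q$ is large enough. ∎

## D PROOF OF THEOREM 5.3: ZERO VARIANCE

**Proposition D.1.** *Let $\mathcal B$ be a family of non-negative $C^\infty$ functions on $[-1,2]^d$ whose derivatives of each order are uniformly bounded, and let $\eta>0$. For $0<\theta\le\varepsilon\le1$, there is a dictionary of size $O(\varepsilon^{-\kappa_+/2}\theta^{-\eta})$ whose cone contains, for each $f\in\mathcal B$, a function within $\theta$ of $f+\varepsilon$ everywhere on $D$.*

*Proof.* We use induction on $d$; the case $d=0$ is trivial. After scaling and enlarging $\mathcal B$, we may assume it consists of all $f\ge0$ with $|\partial^\gamma f|\le C_{|\gamma|}$, where $C_0=\dots=C_4=1$. Let $N(\varepsilon,\theta)$ be the least dictionary size. Partition $D$ into cubes of a small constant side $\sigma$.

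*Degenerate cubes.* Call a cube *degenerate* for $f$ if it contains a point $z$ with $f(z)\le\sigma^4$ and $\partial_j^2f(z)\le\sigma^2$ for all $j$.

In that case, the cubic Taylor polynomial of $\sigma^{-4}f(z+\sigma u)$ is at least $-O(1)$ on $[-1,1]^d$, and its mean there is at most $1+d/6$. Its $L^1$ norm, and hence its coefficients, are bounded in terms of $d$ alone. So there is $K=K(d)\ge1$ such that

$$f(z_0+\sigma\,\cdot)/\lambda\in\mathcal B,\qquad\lambda=K\sigma^4,$$

where $z_0$ is the lower corner of the cube. When $\varepsilon<\lambda$, a degenerate cube therefore needs at most $N(\varepsilon/\lambda,\theta/\lambda)$ functions. Since $2\kappa_+\ge d+1$, we can fix $\sigma$ so that $\sigma^{-d}\lambda^{\kappa_+/2}\le1/2$.

*Other cubes.* Choose a small constant $c_1<\sigma^4$ and a degree $k\ge\max\{2,2d/\eta\}$. Subdivide into cubes $Q$ of side $w\asymp\theta^{\eta/(2d)}$, with a sufficiently small implied constant. The Taylor polynomials of degree $k$ used below then have errors as small a multiple of $\theta$ as we need.

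If $f\ge c_1$ on $Q$, the Taylor polynomial of $f+\varepsilon$ is flat, and the local dictionary suffices. The same argument on all of $D$ gives $N(\varepsilon,\theta)\lesssim\theta^{-\eta}$ when $\varepsilon\ge\lambda$.

Otherwise some $z\in Q$ has $f(z)<c_1$. Since the parent cube is not degenerate, $\partial_y^2f(z)>\sigma^2$ for some coordinate $y$. Thus $\partial_y^2f\ge\sigma^2/2$ within distance $\sigma^2/(2d)$ of $z$ in the maximum norm. Non-negativity also gives $|\partial_yf(z)|\le\sqrt{2c_1}$.

For small $c_1$ and $w$, it follows that $\partial_yf(x,\cdot)$ has a unique zero $g(x)$ in this neighborhood, for each $x$ in the tripled projection of $Q$. Taylor's formula in $y$ gives

$$f=a(x,y)\,(y-g(x))^2+f_1(x),\qquad \sigma^2/4\le a\le1/2,\qquad f_1(x)=f(x,g(x))\ge0 .$$

By the implicit function theorem, the derivatives of $g$, $a$ and $f_1$ of each order are uniformly bounded. Write

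$$f+\varepsilon=a\big((y-g)^2+\varepsilon\big)+\varepsilon\big(\tfrac34-a\big)+\big(f_1+\tfrac\varepsilon4\big).$$

Replace $a$ and $g$ by their Taylor polynomials. Both $a$ and $3/4-a$ are then flat on $Q$. After rescaling the projection of $Q$ to $[0,1]^{d-1}$, and leaving $y$ unchanged, the polynomial $g$ belongs to $\mathcal G$.

The first term now lies in the cone of products of the local dictionary with the dictionary of Proposition C.1 for $\delta=\sqrt\varepsilon$. The second lies in the local cone. The third is approximated within $\theta/4$ by the induction hypothesis, applied with tolerance $\eta/2$. Since $\kappa_+$ increases with $d$, these dictionaries have total size $O(\varepsilon^{-\kappa_+/2}\theta^{-\eta/2})$ on each of the $O(\theta^{-\eta/2})$ small cubes.

*Combining the cases.* Include the dictionaries for all cubes, all cases and all choices of $y$, each restricted to its cube. The union does not depend on $f$. For $\varepsilon<\lambda$ we obtain

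$$N(\varepsilon,\theta)\le\sigma^{-d}N(\varepsilon/\lambda,\theta/\lambda)+C\varepsilon^{-\kappa_+/2}\theta^{-\eta}.$$

By the choice of $\sigma$, iterating gives a convergent geometric series. ∎

We now prove the theorem.

*Signed weights.* Adding constants to a basis produces a basis of $\mathcal F$ consisting of positive functions, so $\dim\mathcal F$ techniques suffice. Fewer do not, because $\mathcal F_\varepsilon$ spans $\mathcal F$.

*Lower bound.* Since $|t_\ell|\le2d$, the class $\mathcal F_\varepsilon$ contains $\varepsilon+t_\ell^2/(8d^2)$ for all $\ell\in\Lambda$. If these lie in the cone of $N$ techniques, Proposition A.2 forces $\sqrt{8d^2\varepsilon}>c_*N^{-1/\kappa_-}$.

*Upper bound.* It suffices to treat small $\varepsilon$ and $\eta\le1/2$. Substitute $z_j=\sin^2(\pi u_j/2)$. This is a bijection of $D$. It turns the functions $f-\varepsilon$, for $f\in\mathcal F_\varepsilon$, into non-negative smooth functions on $\mathbb R^d$. Since $\mathcal F$ is finite-dimensional, their derivatives are bounded independently of $f$ and $\varepsilon$.

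Apply Proposition D.1 with $\varepsilon/2$, with $\theta=\varepsilon^{\kappa_+/2+2}$, and with tolerance $\eta/(\kappa_+/2+2)$. After undoing the substitution, we have a dictionary of size $N\lesssim\varepsilon^{-\kappa_+/2-\eta}$ such that each $f\in\mathcal F_\varepsilon$ can be written as

$$f=g+\varepsilon/2+E,\qquad g\text{ in the cone},\qquad\sup_D|E|\le\theta .$$

All the errors $E$ lie in one space of bounded functions, of dimension $m\le N+\dim\mathcal F$. By Auerbach's lemma, this space has a basis $\phi_1,\dots,\phi_m$ of supremum norm 1 whose coordinate functionals also have norm 1. So $E=\sum_ic_i\phi_i$ with $|c_i|\le\theta$.

Since $m\theta\lesssim\varepsilon^{3/2}$, we have $\sum_i|c_i|\le\varepsilon/2$ for small $\varepsilon$. As in (3), the function $\varepsilon/2+E$ then lies in the cone of the $2m+1$ non-negative functions $1$ and $1\pm\phi_i$. Adding these gives a dictionary of size $O(\varepsilon^{-\kappa_+/2-\eta})$ whose cone contains $\mathcal F_\varepsilon$ pointwise. ∎
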